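# A smoothed penalty algorithm with a nearly optimal rate for noisy global optimization under o-minimal growth

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a version of the smoothed penalty algorithm of Rocha, Costa and Fernandes that needs no global solver for its subproblems and accepts noisy objective and constraint values. We consider feasible problems with continuous data on a box, and measure the error of a point by the largest of its optimality gap and constraint violations. We assume that the error is within constant factors of a function definable in some o-minimal structure, and that its sublevel sets have at least polynomial volume. This covers all continuous subanalytic data and all Hölder continuous definable data, with no constraint qualification. For any prescribed $\delta>0$, under unbiased noise of bounded variance, we prove that with probability one every accumulation point is a global minimizer and the error after $N$ evaluations is at most $N^{-1/2+\delta}$ for all large $N$. The exponent is independent of the dimension, and $1/2$ cannot be exceeded even for linear data. We also show that no method based on function values converges on all continuous problems. The bounds are asymptotic and count evaluations only.

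**Keywords** Global optimization · Penalty function · Noisy evaluations · Evaluation complexity · O-minimal structures

## 1 Introduction

This paper studies how many function evaluations a smoothed penalty method needs in constrained global optimization (CGO). We consider the problem

$$\min_{x\in\Omega} f(x)\quad\text{subject to}\quad g_i(x)\le 0,\quad i=1,\dots,p, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is a compact box with nonempty interior, $f$ and the $g_i$ are continuous, and the feasible set $\mathscr F$ is nonempty. With $f^*$ denoting the optimal value, the error of a point and the near-optimal sets are

$$e(x)=\max\{0,\ f(x)-f^*,\ g_1(x),\dots,g_p(x)\},\qquad S_t=\{x\in\Omega: e(x)\le t\}.$$

Rocha, Costa and Fernandes [1], building on [2,3], proposed a smoothed penalty made of the hyperbolic tangent and the hyperbolic sine. They proved that the accumulation points of their algorithm are feasible $\varepsilon$-global minimizers, provided that an $\varepsilon^{(k)}$-global minimizer of the $k$th subproblem is supplied and $\varepsilon^{(k)}\to\varepsilon$. Their stochastic inner solver is guaranteed to supply it only in the limit, so no evaluation bound follows. Global subproblem solutions are also assumed in the exact penalty method of [4], in the general convergence theorem of [5], and in the recent result [6, Theorem 3.5].

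Evaluation bounds under noise have been studied mostly without functional constraints. Tree search methods reach an error of order $N^{-1/(2+d_0)}$, up to logarithms, where $d_0$ is the near-optimality dimension [7,8]. For Hölder smoothness of order $\alpha$ and $\operatorname{vol}S_t\asymp t^\beta$, the exponent obtained in [9] is $\alpha/(2\alpha+n-\alpha\beta)$. The exponent $1/2$ is known for convex functions [10], and for functions with finitely many optimizers near which they behave like a power of a norm or a sum of powers of the coordinates [11].

These results lose much when the near-optimal sets are thin and curved, as they typically are in CGO. For $n\ge2$, consider on $[-1,1]^n$ the data

$$f(x)=c_0(x)\sum_{j<n}x_j^4,\qquad g_1(x)=c_1(x)\,\bigl|x_n-\sin(x_1+\dots+x_{n-1})\bigr|. \tag{2}$$

Even if $c_0=c_1=1$ and $e$ could be sampled directly, the bounds in [7,8] for cubic partitions and the bound in [9] would give the exponent $4/(3n+5)$.

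Our contribution is a penalty algorithm that removes the subproblem hypothesis of [1] and attains the exponent $1/2-\delta$ for any prescribed $\delta>0$ (Theorem 3). It requires that $e$ be within constant factors of a function definable in an o-minimal structure, and that $\operatorname{vol}S_t$ be at least a power of $t$. Neither the structure nor any constant of the problem is an input. Problem (2) is covered for all positive continuous $c_0$ and $c_1$, including nowhere differentiable ones. We know of no earlier bound with this exponent for nonsmooth subanalytic problems, even without constraints.

The inner solver samples a population from a shrinking region. This follows pure adaptive search [12] and optimization by repeated classification [13]. Covariance matrix adaptation [14] fits the shape of such a region by affine maps, whereas we use triangular polynomial maps. The analysis borrows two further ideas. Parametrizing a definable set and replacing the parametrization by a Taylor polynomial comes from Yomdin [15] and Pila and Wilkie [16]. The volume estimate in Lemma 3 adapts the selection and Jacobian argument of Katz and Rogers [17] for the polynomial Wolff axioms.

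Section 2 describes the penalty function and the outer algorithm. Section 3 constructs the inner solver and proves the main result. Section 4 contains lower bounds, and Section 5 concludes.

## 2 Penalty Method

After an affine change of variables, $\Omega=[0,1]^n$. We use the maximum norm and write $Q=[-1,1]^n$.

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^j$, called *definable*, with the following properties. It contains the semialgebraic sets, it is closed under Boolean operations, products and projections, and its subsets of $\mathbb R$ are finite unions of points and intervals. A map, or a family of sets, is definable if its graph is. One such structure contains the globally subanalytic functions together with $\exp$ and $\ln$ [18,19].

**Assumption 1** There are $K\ge1$ and a function $\omega:\Omega\to[0,\infty)$, definable in some o-minimal structure, such that $\omega/K\le e\le\omega$.

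**Assumption 2** There is $A>0$ such that $\operatorname{vol}S_t\ge t^A$ for all small $t>0$.

Assumption 1 holds with $\omega=e$ if the data are definable in a common structure. Assumption 2 holds if the data are Hölder continuous, with any exponent $\alpha>0$, at one global minimizer, since $S_t$ then contains a cube with side proportional to $t^{1/\alpha}$. Continuous subanalytic functions on $\Omega$ are Hölder continuous [19], so such data satisfy both assumptions.

### 2.1 Smoothed penalty function

The penalty of [1] is based on the positive increasing function

$$P(s)=\begin{cases}1+\tanh s,& s\le0,\\ 1+\sinh s,& s>0.\end{cases}$$

We fix the penalty weight at one. From approximate values $\tilde f(x)$ and $\tilde g_i(x)$, and a smoothing parameter $t>0$, we form

$$\tilde\phi(x;t)=\tilde f(x)+t\sum_{i=1}^pP\bigl(\tilde g_i(x)/t\bigr).$$

Put $c=5p+2$ and $\Delta=f^*-\min_\Omega f$. In the next two properties, each approximate value is assumed to be within $t$ of the true one.

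**Property 1** If $g_i(x)\le t$ for all $i$, then $\tilde\phi(x;t)\le f(x)+(c-1)t$. In particular, $\tilde\phi(x;t)\le f^*+ct$ for $x\in S_t$.

*Proof* We have $\tilde f(x)\le f(x)+t$ and $P(\tilde g_i(x)/t)\le P(2)<5$. □

**Property 2** Let $t\le1/(6(\Delta+2))$ and $0\le\zeta\le1$. If $\tilde\phi(x;t)\le f^*+\zeta$, then

$$f(x)\le f^*+\zeta+t,\qquad g_i(x)\le2t\ln(1/t),\quad i=1,\dots,p.$$

*Proof* Since $P>0$, we have $\tilde f(x)\le f^*+\zeta$, which gives the first bound. Also,

$$tP(\tilde g_i(x)/t)\le f^*+\zeta-\tilde f(x)\le\Delta+2.$$

As $P(s)\ge\exp(s)/2$ for $s>0$, it follows that $\tilde g_i(x)\le t\ln(2(\Delta+2)/t)$. Adding $t$ gives $g_i(x)\le t\ln(6(\Delta+2)/t)\le2t\ln(1/t)$. □

Thus, for small $t$, a point whose penalty value is no worse than that of a point of $S_t$ lies in $S_{2t\ln(1/t)}$. The loss is only logarithmic because the penalty grows exponentially.

### 2.2 The penalty-based algorithm

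At iteration $k$, the smoothing parameter is $\mu^{(k)}=2^{-k}$ and the subproblem is to minimize $\tilde\phi(\cdot\,;\mu^{(k)})$ over $\Omega$. The inner solver takes a guess $a$ for the exponent of $\operatorname{vol}S_t$.

**Algorithm 2.1** Penalty algorithm

*Require:* $\delta\in(0,1/2)$. Set $\eta=1/\lceil(4n+16)/\delta\rceil$.

For $k=1,2,\dots$:

1. For each $a\in\{\eta,2\eta,\dots,k\eta\}$, run Algorithm 3.1 with input $(\mu^{(k)},a)$.
2. Among all points evaluated in this iteration, let $x^{(k)}$ be one with the least value of $\tilde\phi(\cdot\,;\mu^{(k)})$.

We treat two models of evaluation.

- *Bounded errors.* In iteration $k$, a call returns the values of $f,g_1,\dots,g_p$ with errors at most $\mu^{(k)}$. The errors are otherwise arbitrary and may depend on the past.
- *Noise.* A call returns these values with errors that, conditionally on the past, have mean zero and variance at most $\sigma^2$, where $\sigma$ is unknown. In iteration $k$, a point is evaluated by averaging $r_k=\lceil(\mu^{(k)})^{-2-2\delta}\rceil$ calls.

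We write $\hat x_N$ for the last iterate completed within the first $N$ calls.

### 2.3 Convergence of the penalty algorithm

The subproblems need not be solved to global optimality. It is enough to reach a level close to $f^*$.

**Theorem 1** *Suppose that, for all large $k$, the values used in iteration $k$ have errors at most $\mu^{(k)}$ and*

$$\tilde\phi(x^{(k)};\mu^{(k)})\le f^*+\zeta^{(k)},\qquad 0\le\zeta^{(k)}\to0. \tag{3}$$

*Then, for all large $k$ and all $i$,*

$$f(x^{(k)})\le f^*+\zeta^{(k)}+\mu^{(k)},\qquad g_i(x^{(k)})\le2\mu^{(k)}\ln(1/\mu^{(k)}),$$

*and every accumulation point of $\{x^{(k)}\}$ is a global minimizer of problem (1).*

*Proof* The bounds are Property 2. By continuity, every accumulation point is feasible and has objective value at most $f^*$. □

With exact values, an $\varepsilon^{(k)}$-global minimizer of the subproblem satisfies the inequality in (3) with $\zeta^{(k)}=p\mu^{(k)}+\varepsilon^{(k)}$. This is the comparison used in [1, Theorem 2]. The rest of the work is to obtain (3) from few evaluations.

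## 3 Solving the bound constrained subproblems

### 3.1 The population-based solver

**Definition 1** (Triangular map) A map $F$, defined on $\mathbb R^n$ or on a cube, is *triangular* if

$$F_j(y)=w_jy_j+G_j(y_1,\dots,y_{j-1}),\qquad j=1,\dots,n,$$

with constants $0<w_j\le1$ and $C^1$ functions $G_j$. We write $\det F=w_1\cdots w_n$ for its constant Jacobian determinant. A *chart of degree $d$*, where $d\ge1$, is a triangular map whose $G_j$ are polynomials of degree at most $d$.

A chart is a bijection of $\mathbb R^n$ and is inverted by forward substitution. For an input $(\mu,a)$, set

$$b=a+2n\eta,\qquad d=b/\eta+1,\qquad h=1/\lceil\mu^{-b-2\eta}\rceil,\qquad m=\lceil\mu^{-(4n+9)\eta}\rceil. \tag{4}$$

Divide $\Omega$ into $h^{-n}$ closed cubes of side $h$, called *pixels*. Let $\mathscr T(t)$ be the finite set of charts $T$ of degree $d$ with $\det T\ge t^b$ whose coefficients, including the $w_j$, belong to $h\mathbb Z\cap[-1,1]$.

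**Algorithm 3.1** Inner solver

*Require:* $\mu$ and $a$. Set $U_0=\Omega$ and $t_0=\mu^{\eta/b}$.

For $j=0,1,\dots$:

1. Draw a new population of $m$ independent uniform points from $U_j$ and evaluate them. If $t_j=\mu$, stop.
2. For $T\in\mathscr T(t_j)$, put $\pi(T)=\operatorname{vol}T(Q)/\operatorname{vol}U_j$. The score of $T$ is the $\lceil m\pi(T)/2\rceil$th smallest value of $\tilde\phi(\cdot\,;t_j)$ among the population points in $T(Q)$. It is $+\infty$ if there are too few such points.
3. The score of a pixel is the least score of a chart $T\in\mathscr T(t_j)$ for which $T(2Q)$ contains the center of the pixel. It is $+\infty$ if there is no such chart.
4. Let $U_{j+1}$ be the union of the $\min\{h^{-n},\lfloor t_j^{a-3\eta}h^{-n}\rfloor\}$ pixels of least score, with ties broken in a fixed order.
5. Set $t_{j+1}=\max\{\mu,(1-\mu^{6\eta})t_j\}$.

Throughout a run, $\mu\le t_j<1$ and $h\le t_j^{b+2\eta}$, so at least one pixel is retained. A run uses at most $\mu^{-6\eta}\ln(1/\mu)+2$ populations. Hence the number $M_k$ of points evaluated in the first $k$ outer iterations satisfies

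$$M_k=O\bigl(k^3(\mu^{(k)})^{-(4n+15)\eta}\bigr),\qquad\text{so}\qquad M_k\le(\mu^{(k)})^{-\delta}\ \text{ for large }k. \tag{5}$$

Step 3 extrapolates a good score from $T(Q)$ to $T(2Q)$. We shall prove that this extrapolation adds little volume (Lemma 3), and that it suffices to follow a large part of $S_t$ as $t$ decreases (Lemma 6).

### 3.2 Geometry of the near-optimal sets

Assumptions 1 and 2 are in force in this subsection. The sets $E_t=\{x\in\Omega:\omega(x)\le t\}$ form an increasing definable family, and

$$E_t\subset S_t\subset E_{Kt}. \tag{6}$$

We use the following standard facts [18,19].

- **(O1)** Sets described by first-order formulas in definable sets are definable.
- **(O2)** For every $r$, the domain of a definable map has a finite partition into definable sets, each open or of measure zero, such that the map is $C^r$ on the open ones.
- **(O3)** The members of a definable family have a uniformly bounded number of connected components.
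- **(O4)** Every definable family of nonempty sets has a definable selection.

**Lemma 1** *Let $F$ be triangular on $3Q$, with the first partial derivatives of the $G_j$ bounded by $L\ge1$. If $y\in2Q$, $r>0$ and $\rho=(2L)^nr/\det F\le1$, then $F(y)+rQ\subset F(y+\rho Q)$.*

*Proof* Given $z\in rQ$, determine $\xi_1,\dots,\xi_n$ successively from

$$w_j\xi_j=z_j-G_j(y+\xi)+G_j(y).$$

Put $s_j=r+L\sum_{i\le j}|\xi_i|$. Inductively, $|\xi_j|\le s_{j-1}/w_j$, so $s_j\le2Ls_{j-1}/w_j$ and $s_j\le\rho$. All arguments therefore remain in $3Q$, $\|\xi\|\le\rho$, and $F(y+\xi)=F(y)+z$. □

The derivatives of charts in $\mathscr T(t)$ are bounded on $3Q$ by a constant depending only on $n$ and $d$. Thus, for all small $t$, independently of $h$,

$$F(sQ)+t^{b+\eta}Q\subset F\bigl((s+\tfrac14)Q\bigr),\qquad 0\le s\le2. \tag{7}$$

This holds for every $F\in\mathscr T(t)$. It also holds for every triangular $F$ on $3Q$ with $\det F\ge t^b$ and first partial derivatives bounded by one.

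**Lemma 2** *For a definable family of maps from subsets of $\mathbb R^n$ to $\mathbb R^n$, there is a constant $C_0$ with the following property. If a member $F$ is $C^1$ on an open set containing a measurable set $X$, and $F(X)$ is contained in a measurable set $Y$, then*

$$\int_X|\det DF|\le C_0\operatorname{vol}Y.$$

*Proof* A point of $X$ with nonzero Jacobian determinant is isolated in its fiber. By (O3), the number of such points in a fiber is bounded uniformly over the family. The area formula gives the result. □

**Lemma 3** *For every $d\ge1$ there is a constant $C_1$ such that, for every $t>0$, all the sets $T(3Q)$, where $T$ is a chart of degree $d$ with*

$$\operatorname{vol}(T(Q)\cap E_t)\ge\tfrac14\operatorname{vol}T(Q), \tag{8}$$

*are contained in one set of volume at most $C_1\operatorname{vol}E_t$.*

*Proof* Let $T$ satisfy (8) and let $u\in3Q$. Since $T$ has constant Jacobian determinant, the set $X=Q\cap T^{-1}(E_t)$ has volume at least $2^n/4$. For each $s\in[1/2,1]$,

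$$\operatorname{vol}\{y\in8Q:u+sy\in X\}=s^{-n}\operatorname{vol}X\ge2^n/4.$$

By Fubini's theorem, there is $y\in8Q$ such that the curve $\gamma(s)=T(u+sy)$ lies in $E_t$ for a set of $s\in[0,1]$ of measure at least $8^{-n-1}$. This curve is polynomial of degree at most $d$.

By (O3), the set $[0,1]\cap\gamma^{-1}(E_t)$ has at most $B$ components, where $B$ is independent of $t$ and of the polynomial curve $\gamma$ of degree at most $d$. For our curve, it therefore contains a closed interval of length $\ell=8^{-n-1}/(2B)$.

Let $H_t$ be the set of points $\gamma(0)$, where $\gamma$ is a polynomial curve of degree at most $d$ that maps some closed interval $I\subset[0,1]$ of length $\ell$ into $E_t$. The family $\{H_t\}$ is definable, and we have shown that $T(3Q)\subset H_t$.

By (O4), choose such a curve $\gamma_{t,x}$ and interval $I_{t,x}$ definably for $x\in H_t$, with $\gamma_{t,x}(0)=x$. Fix $t$. By (O2), the coefficients of $\gamma_{t,x}$ are $C^1$ in $x$ on an open set $H_t^0\subset H_t$ whose complement in $H_t$ has measure zero. For $x\in H_t^0$, the function

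$$J(x,s)=\det D_x\gamma_{t,x}(s)$$

is a polynomial in $s$ of degree at most $nd$, and $J(x,0)=1$.

On polynomials of degree at most $nd$, the norms $\max_{[-1,1]}|\cdot|$ and $\int_0^\ell|\cdot|$ are equivalent. After translating $I_{t,x}$ to $[0,\ell]$, we obtain $\int_{I_{t,x}}|J(x,s)|\,ds\ge\kappa$, where $\kappa>0$ depends only on $nd$ and $\ell$. Tonelli's theorem and Lemma 2, applied to the family $x\mapsto\gamma_{t,x}(s)$ with parameters $(t,s)$, now give

$$\kappa\operatorname{vol}H_t\le\int_0^1\int_{\{x\in H_t^0:\ s\in I_{t,x}\}}|J(x,s)|\,dx\,ds\le C_0\operatorname{vol}E_t.$$

Take $C_1=C_0/\kappa$. □

The next lemma finds a triangular piece of a definable set with almost the same volume exponent.

**Lemma 4** *Let $\{X_t\}_{0<t<1}$ be a definable family of subsets of $[0,1]^n$, and let $0\le\beta<\beta'$. Suppose that $\operatorname{vol}X_t\ge t^\beta$ along a sequence $t\to0$. Then there are positive rationals $a_1,\dots,a_n$ with sum at most $\beta'$, and a definable map $\Psi(t,u)\in X_t$, defined for all small $t$ and all $u\in(0,1)^n$, of the form*

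$$\Psi_j(t,u)=t^{a_j}u_j+\psi_j(t,u_1,\dots,u_{j-1}). \tag{9}$$

*Proof* We use induction on $n$, giving the one-point space $\mathbb R^0$ volume one. For $n=0$, the set $X_t$ is nonempty along a sequence $t\to0$, and hence for all small $t$ by o-minimality.

Let $n\ge1$. Choose a rational $\nu>0$ with $\beta+3\nu\le\beta'$ and an integer $I$ with $I\nu>\beta$. For $x'\in[0,1]^{n-1}$, let $w(t,x')$ be the supremum of the lengths of the intervals in the fiber of $X_t$ over $x'$, with value zero for an empty fiber. By (O3), the fiber has measure at most $Bw(t,x')$ for a constant $B$. The definable sets

$$X_t^i=\{x':t^{i\nu}<w(t,x')\le t^{(i-1)\nu}\}$$

therefore satisfy

$$\operatorname{vol}X_t\le Bt^{I\nu}+B\sum_{i=1}^It^{(i-1)\nu}\operatorname{vol}X_t^i.$$

Hence, for some fixed $i$, we have $t^{(i-1)\nu}\operatorname{vol}X_t^i\ge t^{\beta+\nu}$ along a sequence $t\to0$. Equivalently, $\operatorname{vol}X_t^i\ge t^{\beta_1}$ with $\beta_1=\beta+2\nu-i\nu$. Since these volumes are at most one, $\beta_1\ge0$.

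The induction hypothesis gives a map $\Psi'$ into $X_t^i$ with $a_1+\dots+a_{n-1}\le\beta_1+\nu$. Put $a_n=i\nu$. By (O4), choose $\psi_n(t,u')$ as the left endpoint of an interval of length $t^{a_n}$ in the fiber over $\Psi'(t,u')$. The sum of the exponents is at most $\beta+3\nu$. □

A *slab* is a set $(0,\bar t)\times V$, where $\bar t>0$ and $V\subset\mathbb R^n$ is a nonempty open cube.

**Lemma 5** *If a slab is partitioned into finitely many definable sets, one of them contains a slab.*

*Proof* For each $u\in V$, o-minimality shows that exactly one part contains $(0,t(u))\times\{u\}$ for some $t(u)>0$. This partitions $V$ into finitely many definable sets, one of which contains an open cube by (O2). Choose $t(u)$ definably on that cube. By (O2), it is continuous on a smaller cube, and so is bounded away from zero on a still smaller one. □

We now identify a correct guess $a$. By (6) and Assumption 2,

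$$a^*=\liminf_{t\to0^+}\frac{\ln\operatorname{vol}E_t}{\ln t}$$

belongs to $[0,A]$. From now on, $a$ is the least multiple of $\eta$ that is strictly greater than $a^*$, and $b,d$ are given by (4). Since $a-2\eta<a^*$,

$$\operatorname{vol}E_t\le t^{a-2\eta}\qquad\text{for all small }t. \tag{10}$$

**Lemma 6** *There is $\bar t>0$, independent of $h$, with the following property. For all $t<\bar t$ with $h\le t^{b+2\eta}$, there are charts $T_t\in\mathscr T(t)$ such that*

*(i) $T_t(Q)\subset E_t$;*

*(ii) $T_{t'}(Q)+hQ\subset T_t(2Q)$ whenever both charts are defined and $(1-t^{6\eta})t\le t'\le t$.*

*Proof* Apply Lemma 4 to $\{E_t\}$ with $a^*<\beta<\beta'=a$. Increasing $a_n$ only shrinks the image of $\Psi(t,\cdot)$, so we may assume that $\sum_ja_j=a$. By (O2) and Lemma 5, $\Psi$ is $C^{d+1}$ on a slab, where $\det D_u\Psi=t^a$. We shall shrink this slab finitely many times.

*Derivatives in $u$.* We can arrange that

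$$\|\partial_u^\alpha\Psi(t,u)\|\le t^{-\eta|\alpha|},\qquad|\alpha|\le d+1. \tag{11}$$

For $\alpha=0$ this holds because $\Psi$ takes values in $\Omega$. Suppose that a component $\psi$ of a derivative of order $r\le d$ satisfies $|\psi|\le t^{-\eta r}$. By Lemma 5, on a smaller slab either $|\partial_{u_i}\psi|\le t^{-\eta(r+1)}$ everywhere, or the opposite strict inequality holds everywhere. In the second case, the mean value theorem on a fixed segment of length $\lambda>0$ gives $\lambda t^{-\eta(r+1)}\le2t^{-\eta r}$ for all small $t$, which is impossible. Induction proves (11).

*Velocity in $t$.* Put $W=t(D_u\Psi)^{-1}\partial_t\Psi$. We can also arrange that

$$\|W(t,u)\|\le t^{-3\eta}. \tag{12}$$

Otherwise, by Lemma 5, some component satisfies $|W_j|>t^{-3\eta}$ on a whole slab. Fix $u_j$ and regard $\Psi$ as a function of $t$ and the other $n-1$ coordinates of $u$. By Cramer's rule, its Jacobian determinant has absolute value $t^{a-1}|W_j|$. For $t\in(s/2,s)$, its image lies in $E_s$. Lemma 2 and (10) then give $\kappa s^{a-3\eta}\le C_0s^{a-2\eta}$ for some $\kappa>0$ and all small $s$, a contradiction.

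*Construction of the charts.* Let $u^0$ be the center of the cube of the final slab. For small $t$, define

$$\Lambda_t(y)=\Psi(t,u^0+t^{2\eta}y),\qquad y\in3Q.$$

This map is triangular, takes values in $E_t$, and has $\det\Lambda_t=t^b$. By (11), its derivatives of order $r\le d+1$ are bounded by $t^{\eta r}$.

Let $T_t$ be its Taylor polynomial of degree $d$ at the origin, with each coefficient rounded up to a multiple of $h$. Zero coefficients remain zero, all coefficients remain in $[-1,1]$ because $1/h$ is an integer, and the diagonal coefficients do not decrease. Thus $T_t\in\mathscr T(t)$. Since $\eta(d+1)=b+2\eta$, for small $t$ we have

$$\|T_t-\Lambda_t\|\le C(n,d)\bigl(t^{b+2\eta}+h\bigr)\le t^{b+\eta}\qquad\text{on }3Q.$$

Applying (7) to both maps gives

$$T_t(sQ)\subset\Lambda_t\bigl((s+\tfrac14)Q\bigr),\qquad\Lambda_t(sQ)\subset T_t\bigl((s+\tfrac14)Q\bigr),\qquad0\le s\le2. \tag{13}$$

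The first inclusion proves (i).

*Passing from $t'$ to $t$.* Let $x\in T_{t'}(Q)$. By (13), $x=\Psi(t',u')$ with $\|u'-u^0\|\le\frac54t^{2\eta}$. Consider the initial value problem

$$\dot u(s)=-W(s,u(s))/s,\qquad u(t')=u'.$$

Along its solution, $\Psi(s,u(s))=x$. For small $t$ we have $t'\ge t/2$, so (12) bounds the displacement up to time $t$ by

$$t^{1+6\eta}(t/2)^{-1-3\eta}=2^{1+3\eta}t^{3\eta}\le\tfrac14t^{2\eta}.$$

The solution therefore stays in a compact subset of the slab and exists on $[t',t]$. Hence $x\in\Lambda_t(\frac32Q)\subset T_t(\frac74Q)$. As $h\le t^{b+\eta}$, one more application of (7) proves (ii). □

### 3.3 Convergence and evaluation bounds

**Theorem 2** *Let Assumptions 1 and 2 hold, and let $a$ be chosen as above. For all sufficiently small $\mu$, the following statement holds outside an event of probability at most $\mu$: if all values used by Algorithm 3.1 with input $(\mu,a)$ have errors at most $\mu$, then its last population contains a point of $S_\mu$.*

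*Proof* Since $t_j\le\mu^{\eta/b}\to0$, every estimate stated for small $t$ applies throughout the run once $\mu$ is small.

We first control the sampling. Put $\theta=\mu^{(2n+4)\eta}$. For $j=0$, every $T\in\mathscr T(t_0)$ has $\pi(T)\ge t_0^b=\mu^\eta\ge\theta$. For $j\ge1$ and small $\mu$, we have $t_j\ge t_{j-1}/2$, so every $T\in\mathscr T(t_j)$ satisfies

$$\pi(T)\ge t_j^b/t_{j-1}^{a-3\eta}\ge2^{-b}\mu^{(2n+3)\eta}\ge\theta.$$

Write $t^+=2Kt\ln(1/t)$, and let $x_1,\dots,x_m$ be the population at step $j$. Conditionally on the past, Hoeffding's inequality [20] shows that, for a fixed measurable set $X$, the bound

$$\left|\frac{\#\{i:x_i\in X\}}m-\frac{\operatorname{vol}(X\cap U_j)}{\operatorname{vol}U_j}\right|\le\frac\theta4 \tag{14}$$

fails with probability at most $2\exp(-m\theta^2/8)\le2\exp(-\mu^{-\eta}/8)$.

We require (14) at every step $j$, for $X=T(Q)$ and $X=T(Q)\cap E_{t_j^+}$, and for all $T\in\mathscr T(t_j)$. Since $a$ and $d$ are fixed, the number of these conditions is bounded by a fixed power of $1/\mu$. For small $\mu$, they all hold outside an event of probability at most $\mu$.

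Assume that they hold and that all errors are at most $\mu$. We prove by induction that

$$T_{t_j}(Q)\subset U_j. \tag{15}$$

This is true for $j=0$. Suppose that it holds at step $j$, and write $t=t_j$. By (14), at least $3m\pi(T_t)/4$ population points lie in $T_t(Q)\subset S_t$. If $t=\mu$, the theorem follows.

Otherwise, call a chart or a pixel *good* if its score is at most $f^*+ct$. By Property 1, $T_t$ is good. Since $t_{j+1}\ge(1-t^{6\eta})t$, Lemma 6(ii) shows that every pixel meeting $T_{t_{j+1}}(Q)$ is good. It remains to show that Step 4 retains all good pixels.

Let $T$ be any good chart. At least $m\pi(T)/2$ population points in $T(Q)$ have penalty value at most $f^*+ct$. By Property 2 and (6), they belong to $E_{t^+}$. Thus (14) gives

$$\frac{\operatorname{vol}(T(Q)\cap E_{t^+})}{\operatorname{vol}U_j}\ge\frac{\pi(T)}2-\frac\theta4\ge\frac{\pi(T)}4,$$

which is (8) for the set $E_{t^+}$. By (7), a pixel with center in $T(2Q)$ is contained in $T(3Q)$. Lemma 3 and (10) therefore bound the total volume of the good pixels by

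$$C_1\bigl(2Kt\ln(1/t)\bigr)^{a-2\eta}\le t^{a-3\eta}$$

for small $t$. Their number is within the quota of Step 4, and every other pixel has a larger score. All good pixels are retained, which proves (15) at step $j+1$. □

We can now state the main result.

**Theorem 3** *Let Assumptions 1 and 2 hold, and run Algorithm 2.1 with any $\delta\in(0,1/2)$, in either model of evaluation. With probability one:*

*(i) every accumulation point of $\{x^{(k)}\}$ is a global minimizer of problem (1);*

*(ii) for all large $k$, with $\mu=2^{-k}$, the first $k$ iterations evaluate at most $\mu^{-\delta}$ points, and*

$$f(x^{(k)})\le f^*+(5p+3)\mu,\qquad g_i(x^{(k)})\le2\mu\ln(1/\mu),\quad i=1,\dots,p;$$

*(iii) in the noise model, $e(\hat x_N)\le N^{-1/2+\delta}$ for all large $N$.*

*Proof* In the noise model, the average of $r_k$ calls has mean square error at most $\sigma^2/r_k$ in each component. By Chebyshev's inequality and (5), for large $k$ the probability that some averaged value in iteration $k$ has error above $\mu^{(k)}$ is at most

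$$\frac{(p+1)M_k\sigma^2}{r_k(\mu^{(k)})^2}\le(p+1)\sigma^22^{-k\delta}.$$

By the Borel–Cantelli lemma, in either model, with probability one the errors are at most $\mu^{(k)}$ for all large $k$.

The guess $a$ of Theorem 2 is tried at every iteration $k\ge a/\eta$, and the exceptional probabilities $2^{-k}$ are summable. So, with probability one, every sufficiently late iteration evaluates a point of $S_{\mu^{(k)}}$. By Property 1 and the choice of $x^{(k)}$, condition (3) holds with $\zeta^{(k)}=c\mu^{(k)}$. Theorem 1 and (5) give (i) and (ii).

In the noise model, for large $k$, the first $k$ iterations use at most $M_kr_k\le2(\mu^{(k)})^{-2-3\delta}$ calls. If $\hat x_N=x^{(k)}$, iteration $k+1$ is not yet complete, so $N\le2(\mu^{(k)}/2)^{-2-3\delta}$. By (ii),

$$e(\hat x_N)=O\bigl(N^{-1/(2+3\delta)}\ln N\bigr).$$

Since $1/(2+3\delta)>1/2-\delta$, this proves (iii). □

The same algorithm converges without any definability when there are enough near-optimal feasible points.

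**Theorem 4** *Suppose that $\{x\in\mathscr F:f(x)\le f^*+\zeta\}$ has positive volume for every $\zeta>0$, as happens when some global minimizer lies in the closure of the interior of $\mathscr F$. Then, in either model and with probability one, every accumulation point of $\{x^{(k)}\}$ is a global minimizer of problem (1).*

*Proof* The first paragraph of the preceding proof uses neither assumption, so the errors are eventually at most $\mu^{(k)}$. Fix $\zeta>0$, and let $\lambda>0$ be the volume of the stated set. The first population of iteration $k$ is uniform on $\Omega$, and misses this set with probability $(1-\lambda)^m$. These probabilities are summable in $k$ by (4). By Property 1, with probability one,

$$\limsup_k\tilde\phi(x^{(k)};\mu^{(k)})\le f^*+\zeta.$$

Taking $\zeta=1,1/2,1/3,\dots$ gives (3), and Theorem 1 applies. □

## 4 Lower Bounds

In this section, an algorithm is any measurable rule, possibly randomized, that chooses points of $\Omega$ adaptively and returns $\hat x_N\in\Omega$ after $N$ calls. The proofs use standard testing arguments. Their purpose is to show the limits of any improvement of Theorem 3.

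### 4.1 The exponent

**Proposition 1** *Let $f(x)=x_1$ and $g_1(x)=z-x_1$, with independent standard Gaussian noise in the values of $g_1$. For every algorithm and almost every $z\in[0,1]$, the probability that $\sqrt N\,e(\hat x_N)\to0$ is zero.*

*Proof* For $z\in[0,1]$, we have $e(x)=|x_1-z|$. The calls are equivalent to independent observations of $z$ with unit Gaussian noise. Give $z$ the standard normal prior on $\mathbb R$. After $N$ calls, its conditional law is normal with variance $1/(N+1)$. Hence, for every $s>0$,

$$\mathbf P\bigl[\sqrt{N+1}\,|(\hat x_N)_1-z|\le s\bigr]\le s.$$

By Fatou's lemma, the probability that this event occurs for all large $N$ is at most $s$. Letting $s\to0$ and applying Fubini's theorem proves the claim. □

### 4.2 The assumptions

Definability and continuity alone, without Assumption 2, do not guarantee any fixed positive exponent.

**Proposition 2** *Let $\kappa>0$, $n=1$ and $p=0$. For $z\in[0,1]$, let $f(x)=(1-\ln|x-z|)^{-\kappa}$, with $f(z)=0$, be observed with independent standard Gaussian noise. For every algorithm and almost every $z$, with probability one, $e(\hat x_N)>(1+2N)^{-\kappa}$ for all large $N$.*

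*Proof* Let $z$ be uniform on $[0,1]$, and let $\mathbf P_0$ be the law under which the observations are pure noise. Under $\mathbf P_0$, the point $\hat x_N$ is independent of $z$. The event $B_N=\{|\hat x_N-z|\le\exp(-2N)\}$ therefore has $\mathbf P_0$-probability at most $2\exp(-2N)$.

If $Y_i$ are the observations and $v_i\in[0,1]$ are the values of $f$ at the queried points, the likelihood ratio is $\prod_{i\le N}\exp(v_iY_i-v_i^2/2)$. Successive conditioning bounds its second moment under $\mathbf P_0$ by $\exp(N)$. The Cauchy–Schwarz inequality gives $\mathbf P[B_N]\le\sqrt2\exp(-N/2)$. The Borel–Cantelli lemma and Fubini's theorem complete the proof. □

Finally, the subproblem hypothesis of [1] cannot be removed for all continuous data, even with exact values and no requirement on the rate. The proof hides changes of the data in unsampled regions, as in [21].

**Proposition 3** *For every algorithm using exact values, there is a feasible problem on $[0,1]$, with $f(x)=x$ and one continuous constraint, for which the following has positive probability: $\{\hat x_N\}$ has an accumulation point that is infeasible or has objective value at least $f^*+1/2$.*

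*Proof* Let $\mathscr G$ be the set of continuous functions that are positive on $[0,1)$ and vanish at $1$. For a constraint in $\mathscr G$, the only feasible point is $1$. We may assume that $\hat x_N\to1$ with probability one for each such constraint, since otherwise the claim holds.

Start with $g^{1}(x)=\min\{1/2,1-x\}$, $J_1=[0,1/4]$ and $N_0=0$. Suppose that $g^{j}\in\mathscr G$ equals $2^{-j}$ on a nondegenerate closed interval $J_j$. Choose $N_j>N_{j-1}$ such that $\mathbf P[\hat x_{N_j}\le3/4]\le2^{-j}$ for this constraint. Among $2^jN_j$ disjoint open subintervals of $J_j$, one, say $I_j$, is queried in the first $N_j$ calls with probability at most $2^{-j}$. Choose $g^{j+1}\in\mathscr G$ equal to $g^{j}$ outside $I_j$, with values in $[2^{-j-1},2^{-j}]$ on $I_j$, and equal to $2^{-j-1}$ on a nondegenerate closed interval $J_{j+1}\subset I_j$.

The functions $g^{j}$ converge uniformly to a continuous $g$ that vanishes on the nonempty set $\bigcap_jJ_j$. For the constraint $g$, therefore, $f^*\le1/4$. Moreover, $g=g^{j}$ outside $I_j$. With the same random choices, the runs on $g$ and $g^{j}$ agree until $I_j$ is queried. Thus, for $g$, we have $\mathbf P[\hat x_{N_j}\le3/4]\le2^{1-j}$. By the Borel–Cantelli lemma, there is an accumulation point in $[3/4,1]$ with probability one. □

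## 5 Conclusions

The smoothed penalty of [1] can be used with a prescribed finite budget at each iteration and with noisy data. If the error function is comparable to a definable function and the near-optimal sets have at least polynomial volume, then, with probability one, all accumulation points are global minimizers and the error is eventually at most $N^{-1/2+\delta}$. Up to the arbitrarily small $\delta$, this is the best exponent possible even for linear problems.

The result concerns asymptotic evaluation complexity. The index from which the bounds hold depends on the problem and on $\delta$, and the algorithm provides no stopping certificate. Its iterates are nearly feasible, but need not be feasible. Scoring all charts and pixels requires a very large amount of arithmetic, so we make no claim of practical efficiency and report no numerical experiments. We leave open whether the charts can be fitted cheaply, and whether the factor $N^\delta$ can be replaced by a power of $\ln N$.
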